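\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{\mathbf{\Omega}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sig}{\mathbf{S}}
\newcommand{\sig}{\mathbf{s}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\fr}[1]{\mathfrak{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OB}{\operatorname{Ob}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{nte}{Remark}

\begin{document}
\title{Learning Separable Co-Sparse Analysis Operators
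with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A separable analysis operator is a Kronecker product of $T$ matrices of sizes
$m_i\times p_i$ with unit-norm rows. It is learned by minimizing a Lipschitz
sparsity measure over a training set. We determine the worst-case
generalization error of this procedure up to absolute constants.

Our first contribution is an upper bound that does not involve the signal
dimensions $p_i$. The effective number of parameters is
$\max_i m_i+M/\ln(eM)$, where $M=\sum_i m_i$, and the constant does not depend
on $T$. Our second contribution is a lower bound for all learning algorithms.
It matches the upper bound for every tensor order, every sample size and every
small failure probability, provided that all $m_i,p_i\ge2$ and that the largest
factor is not exponentially overcomplete. The lower bound also shows that the
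separable estimate of Seibert, W\"ormann, Gribonval and Kleinsteuber does not
hold as stated. The present bound is its optimal replacement.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} classes of signals can be described by the filters that
annihilate them. The co-sparse analysis model \cite{nam} collects $m$ filters as
the rows of an operator $\OP\in\RR^{m\times p}$ and asks that $\OP\sig$ have many
small entries for each signal $\sig$ of the class. A suitable operator is usually
learned, see e.g.\ \cite{hawe}, by minimizing the mean of $g(\OP\sig)$ over $N$
training signals, where $g$ measures sparsity. The operator is useful for new
signals if this mean is close to the corresponding expectation.

For tensor-valued signals, it is computationally attractive to use a separable
operator $\OP=\OP^{(1)}\otimes\dots\otimes\OP^{(T)}$ with
$\OP^{(i)}\in\RR^{m_i\times p_i}$. Seibert \emph{et al.}~\cite{seibert} studied
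whether this structure also saves samples. They assume unit-norm filters, signals
in the unit ball, and a $\lambda$-Lipschitz function $g$. Their main result
\cite[Thm.~9]{seibert} states that, with probability at least $1-\delta$ and for
all operators at once, the expectation exceeds the training mean by at most
\begin{equation}\label{eq:old}
 \sqrt{2\pi}\,\frac{\lambda C_{\fr C}}{\sqrt N}
 +3\sqrt{\frac{2\lambda^2m\ln(2/\delta)}{N}}.
\end{equation}
Here $C_{\fr C}=m\sqrt p$ without separability and
$C_{\fr C}=\sum_i m_i\sqrt{p_i}$ with it.

In this paper we find the exact order of the worst-case deviation under the same
assumptions. Order the modes so that $m_1\ge\dots\ge m_T$, and put
\begin{equation*}
 M=\sum_{i=1}^T m_i,\qquad K=m_1+\frac{M}{\ln(eM)}.
\end{equation*}
The answer is
\begin{equation}\label{eq:eta}
 \eta=\lambda\sqrt m\left(
 \min\Big\{\sqrt{\frac KN},\frac1{\sqrt{\ln(eN)}}\Big\}
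 +\min\Big\{\sqrt{\frac{\ln(1/\delta)}N},1\Big\}\right).
\end{equation}
Theorem~\ref{thm:upper} in Section~\ref{sec:sc} bounds the deviation by an
absolute constant times $\eta$. Theorem~\ref{thm:lower} in
Section~\ref{sec:lower} shows that neither the deviation nor the excess error of
any algorithm is of smaller order in the worst case, whenever $m_i,p_i\ge2$ and
$p_1\ge\ln m_1$. The non-separable model is the case $T=1$, in which $K$ is of
order $m$. For $T$ factors with $k$ rows each, separability therefore lowers the
effective number of parameters from $k^T$ to the order $k+kT/\ln(kT)$.

The rate \eqref{eq:eta} can exceed the separable version of \eqref{eq:old},
because that version is incorrect. Section~\ref{sec:counter} locates the gap in
its proof and gives an explicit counterexample.

\section{Notation}
We write vectors and matrices in bold face and sets of them in blackletter. The
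symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a
matrix, and $\|\fr B\|=\sup_{\B\in\fr B}\|\B\|$. Matrix spaces carry the Frobenius
inner product and norm $\|\cdot\|_F$. Lipschitz constants refer to the Euclidean
norm. The standard basis vectors are $\mb e_j$, and $[n]=\{1,\dots,n\}$. The
letters $c,C$ denote positive absolute constants that may change from line to
line.

Let $\OB(m_i,p_i)$ be the set of $m_i\times p_i$ matrices with unit-norm rows.
With $m=\prod_i m_i$ and $p=\prod_i p_i$, the constraint set is
\[
 \fr C=\{\OP^{(1)}\otimes\dots\otimes\OP^{(T)}:\OP^{(i)}\in\OB(m_i,p_i)\}.
\]
For a set of modes $I\subset[T]$ we put $M_I=\sum_{i\in I}m_i$ and
\[
 \fr A_I=\Big\{\bigotimes_{i\in I}\A_i:\A_i\in m_i^{-1/2}\OB(m_i,p_i)\Big\},
 \qquad \fr A=\fr A_{[T]}=m^{-1/2}\fr C,
\]
with $\fr A_\emptyset=\{1\}$. All these matrices have Frobenius norm one. In a
Kronecker product, each factor is understood to act on its own modes, regardless
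of the order in which the factors are written.

\section{Related Work}
Sample complexity bounds for matrix factorizations have been derived by Gaussian
comparison \cite{maurerpontil} and by covering the parameter set
\cite{gribonval}. The proof of \eqref{eq:old} takes the first route. The second
was applied to separable dictionaries in \cite{gribonval}. In the present
setting it gives the order $\lambda\sqrt m\,(\sum_i m_ip_i/N)^{1/2}$, up to
logarithms.

Maurer's vector contraction inequality \cite{maurer} gives the order
$\lambda m/\sqrt N$, and thus already removes $\sqrt p$ from the non-separable
case of \eqref{eq:old}. For $T=1$ and $N\ge m\ln m$, our upper bound has this
known order. For separable operators with $m_i=p_i=k$, the better of the two
estimates above corresponds to $\min\{k^T,Tk^2\}$ in place of our
$k+kT/\ln(kT)$.

Magen and Shamir \cite{magen} consider $1$-Lipschitz functions composed with
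matrices of Frobenius norm at most one and arbitrary size. For accuracy $\eps$,
they show that $\exp(C\eps^{-2}\ln(1/\eps))$ samples suffice and that
$\exp(c\eps^{-2})$ may be needed. The term $1/\sqrt{\ln(eN)}$ in \eqref{eq:eta}
reflects the phenomenon they found. Lemma~\ref{lem:entropy} follows their rank
truncation argument and removes the logarithm from the exponent.

Lower bounds for unstructured matrices are obtained in
\cite{daniely,magen,schliserman} by making the output vector encode both a
sample and a labeling. Schliserman and Koren \cite{schliserman} distribute the
labeling over several columns. They show that Maurer's bound is nearly tight
for empirical risk minimization on a Frobenius ball around a suitable non-zero
matrix. Our lower bound uses these ideas. It has to realize them with normalized
rows, with Kronecker structure, and without a reference matrix.

To our knowledge, the optimal rate for separable operators has not been
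determined before, even for $T=2$. Gaussian processes indexed by rank-one tensors
are studied in \cite{bandeira,adenali}, with constants that depend on the order.
We avoid such a dependence by exploiting the row normalization. The main new step
is Proposition~\ref{prop:cover}, which splits $\fr A$ into $e^{O(M)}$ parts of
small Gaussian complexity. Its proof borrows the random coloring device known
from decoupling and from color coding \cite{alon}.

\section{Sample Complexity}\label{sec:sc}
Let $\Sig=[\sig_1,\dots,\sig_N]$ consist of independent samples from a
distribution $\PP$ on the unit ball of $\RR^p$. The cost is
$f_\OP(\sig)=g(\OP\sig)+\varrho(\OP)$, where $g$ is $\lambda$-Lipschitz with
$\lambda>0$, and the real-valued penalty $\varrho$ does not depend on the signal.
We denote its expectation by $\EE[f_\OP]$ and its mean over $\Sig$ by
$\hat\EE_\Sig[f_\OP]$. The penalty cancels in their difference. We first collect
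the Gaussian tools, then decompose the constraint set, and finally prove the
upper bound.

\subsection{Gaussian Width \& Operator Width}
The Gaussian width of a non-empty bounded subset $\fr U$ of a Euclidean space is
$w(\fr U)=\EE\sup_{\mb u\in\fr U}\langle\bs\gamma,\mb u\rangle$, where $\bs\gamma$
is standard Gaussian. It is monotone, translation invariant, positively
homogeneous, and additive under Minkowski sums. We use three classical facts
\cite{ledoux,vershynin}.
\begin{itemize}
\item[(G1)] \emph{Sudakov--Fernique.} The image of $\fr U$ under a $1$-Lipschitz
map into a Euclidean space has width at most $w(\fr U)$.
\item[(G2)] \emph{Sudakov minoration.} For $\eps>0$, the set $\fr U$ contains an
$\eps$-net with at most $\exp(Cw(\fr U)^2/\eps^2)$ elements.
\item[(G3)] \emph{Gaussian concentration.} If $\fr U_1,\dots,\fr U_L$ lie in the
ball of radius $\rho$ about the origin, then
$w(\bigcup_l\fr U_l)\le\max_l w(\fr U_l)+\rho\sqrt{2\ln L}$.
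\end{itemize}
Empty sets are always discarded from covers and unions.

\begin{defi}
The \emph{operator width} of a bounded set $\fr B$ of matrices is
\[
 W(\fr B)=\sup_{\|\X\|_F\le1}w(\{\B\X:\B\in\fr B\}),
\]
where $\X$ may have any number of columns.
\end{defi}

The operator width is monotone, positively homogeneous and subadditive. Suppose
that all $\B\in\fr B$ satisfy $\|\B\|_F\le\rho$ and have their range in one
subspace of dimension at most $d$. If $\mb\Pi$ is the orthogonal projection onto
that subspace and $\Gam$ is a standard Gaussian matrix, then
\begin{equation}\label{eq:range}
 W(\fr B)\le\rho\sup_{\|\X\|_F\le1}\EE\|\mb\Pi\Gam\X^\top\|_F\le\rho\sqrt d.
\end{equation}
Kronecker products are handled by a comparison in the style of Chevet's
inequality.

\begin{lem}\label{lem:product}
For bounded sets of matrices $\fr B_1,\dots,\fr B_L$,
\[
 W(\fr B_1\otimes\dots\otimes\fr B_L)
 \le\sqrt L\sum_{l=1}^L W(\fr B_l)\prod_{j\ne l}\|\fr B_j\|.
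\]
\end{lem}
\begin{proof}
Fix $\X$ with $\|\X\|_F\le1$ and regard each column as an $L$-tensor. Let $\X_l$
be the matrix whose columns are all mode-$l$ fibers of these tensors, so that
$\|\X_l\|_F\le1$. Put $\rho_l=\prod_{j\ne l}\|\fr B_j\|$. Exchanging one factor at
a time gives
\[
 \Big\|\Big(\bigotimes_l\B_l-\bigotimes_l\B_l'\Big)\X\Big\|_F
 \le\sum_l\rho_l\|(\B_l-\B_l')\X_l\|_F
 \le\Big(L\sum_l\rho_l^2\|(\B_l-\B_l')\X_l\|_F^2\Big)^{1/2}.
\]
Thus $(\bigotimes_l\B_l)\X$ is a $1$-Lipschitz function of the tuple
$(\sqrt L\rho_l\B_l\X_l)_l$. The set of these tuples has width at most
$\sqrt L\sum_l\rho_lW(\fr B_l)$, and (G1) applies.
\end{proof}

\subsection{Decomposition of the Constraint Set}
Lemma~\ref{lem:product} alone loses powers of $T$. To avoid this loss we
distinguish two situations. If the factors are far from rank one, their product
has small spectral norm. If they are close to rank one, the row normalization
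makes their leading left singular vectors nearly discrete. For
$\A\in\fr A_{\{i\}}$ we define the \emph{defect} $\beta(\A)=1-\|\A\|^2$. We also
put
\[
 \kappa=(m_1+M^{2/3})^{1/2}.
\]

\begin{lem}\label{lem:round}
For $i\in[T]$ and $b>0$ there is a set $\fr Z_i(b)$ of at most $8^{m_i}$ vectors
in the unit ball of $\RR^{m_i}$ with the following property. Every
$\A\in\fr A_{\{i\}}$ with $\beta(\A)\le b$ can be written as
$\A=\mb z\mb v^\top+\mb E$, where $\mb z\in\fr Z_i(b)$ and
\begin{equation}\label{eq:pert}
 \mb E=\mb d\mb v^\top+\B,\qquad \|\mb v\|=1,\quad \|\mb d\|\le b,\quad
 \B\mb v=\mb 0,\quad \|\B\|_F^2\le b.
\end{equation}
\end{lem}
\begin{proof}
Let $\mb v$ be a leading right singular vector and
$\B=\A(\mb I-\mb v\mb v^\top)$. Then $\|\B\|_F^2=\beta(\A)$. The rows of $\A$
have norm $m_i^{-1/2}$, so $(\A\mb v)_j=\sigma_j(1-t_j)/\sqrt{m_i}$ with
$\sigma_j=\pm1$ and $t_j\in[0,1]$. Moreover,
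\[
 \sum_j t_j\le\sum_j\big(1-(1-t_j)^2\big)=m_i\beta(\A)\le m_ib.
\]
Put $n_j=\lfloor t_j/b\rfloor$, $z_j=\sigma_j(1-bn_j)/\sqrt{m_i}$ and
$\mb d=\A\mb v-\mb z$. Then $\|\mb z\|\le1$ and $\|\mb d\|\le b$. Since
$\sum_jn_j\le m_i$, at most $2^{m_i}\binom{2m_i}{m_i}\le8^{m_i}$ vectors $\mb z$
occur.
\end{proof}

The next lemma treats the part of a Kronecker product that is linear in the
perturbations $\mb E$. The vectors $\mb z$ are fixed in it, whereas the vectors
$\mb v$ range over entire spheres.

\begin{lem}\label{lem:linear}
Let $J\subset[T]$ be non-empty. For $i\in J$ fix $\mb z_i$ in the unit ball of
$\RR^{m_i}$ and $b_i>0$, with $\sum_{i\in J}b_i\le1/25$. Let $\fr L_J$ consist of
all matrices
\[
 \mb L_J=\sum_{i\in J}\mb E_i\otimes
 \bigotimes_{j\in J\setminus\{i\}}\mb z_j\mb v_j^\top,
\]
where $\mb E_i=\mb d_i\mb v_i^\top+\B_i$ satisfies \eqref{eq:pert} with $b=b_i$.
Then $\|\fr L_J\|\le1/4$ and $W(\fr L_J)\le\kappa$.
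\end{lem}
\begin{proof}
Number the modes of $J$ by $1,\dots,t$, keeping the meaning of $M$ and $\kappa$.
Write $\mb L_J=\mb D+\mb F$, where $\mb D$ collects the terms containing a
$\mb d_i$, and
\[
 \mb F=\sum_i\mb F_i,\qquad
 \mb F_i=\B_i\otimes\bigotimes_{j\ne i}\mb z_j\mb v_j^\top.
\]
In both sums, the range of the $i$-th term lies in the fixed subspace
$\fr V_i=\RR^{m_i}\otimes\bigotimes_{j\ne i}\mb z_j$, whose dimension is at most
$m_i\le\kappa^2$. The $i$-th term of $\mb D$ has Frobenius norm at most $b_i$.
Hence $\|\mb D\|\le1/25$, and by \eqref{eq:range} the set of all $\mb D$ has
operator width at most $\kappa/25$.

To treat $\mb F$, consider the decreasing orthogonal projections
\[
 \mb V_0=\mb I,\qquad
 \mb V_a=\mb v_1\mb v_1^\top\otimes\dots\otimes\mb v_a\mb v_a^\top\otimes\mb I
 \quad(1\le a\le t).
\]
We have $\mb F_i\mb V_a=\mb F_i$ for $a<i$ and $\mb F_i\mb V_a=\mb 0$ for
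$a\ge i$. The $\mb F_i$ are therefore pairwise orthogonal, and
$\|\mb F\|_F^2\le\sum_i b_i\le1/25$. This proves
$\|\mb L_J\|\le1/25+1/5<1/4$.

Cut $[t]$ from left to right into blocks $(a_{r-1},a_r]$, closing a block as soon
as its row counts $m_i$ add up to at least $M^{2/3}$. There are at most
$2M^{1/3}$ blocks. Let $\mb\Pi_r$ be the orthogonal projection onto the sum of
the spaces $\fr V_i$ of block $r$, and let $d_r$ be its rank. These projections
are fixed. By construction and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:blocks}
 d_r\le\kappa^2,\qquad \sum_r\sqrt{d_r}\le\sqrt2\,M^{2/3}.
\end{equation}
Put $\mb Q_r=\mb V_{a_{r-1}}-\mb V_{a_r}$. The sum $\mb H_r$ of the $\mb F_i$ in
block $r$ satisfies $\mb H_r=\mb\Pi_r\mb H_r\mb Q_r$, and
$\sum_r\|\mb H_r\|_F^2\le1/25$. For fixed $\X$ with $\|\X\|_F\le1$ and standard
Gaussian $\Gam$, it follows that
\begin{equation}\label{eq:cs}
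 \langle\Gam,\mb F\X\rangle
 =\sum_r\langle\mb\Pi_r\Gam\X^\top\mb Q_r,\mb H_r\rangle
 \le\frac15\Big(\sum_r\|\mb\Pi_r\Gam\X^\top\mb Q_r\|_F^2\Big)^{1/2}.
\end{equation}

Let $\mb\Sigma=\X\X^\top$. We claim that, for each $r$ and $a$,
\begin{equation}\label{eq:quad}
 \EE\sup_{\mb v_1,\dots,\mb v_t}
 \Big|\|\mb\Pi_r\Gam\X^\top\mb V_a\|_F^2-d_r\tr(\mb V_a\mb\Sigma)\Big|
 \le\sqrt{3d_r}.
\end{equation}
Indeed, choosing an orthonormal basis of the range of $\mb\Pi_r$ turns the
squared norm into $\sum_{l=1}^{d_r}\|\mb V_a\bs\xi_l\|^2$ with independent
$\bs\xi_l\sim\mathcal N(\mb 0,\mb\Sigma)$. Reshape $\bs\xi_l$ into a matrix
$\mb Y_l$ whose rows are indexed by the first $a$ modes. Then
$\|\mb V_a\bs\xi_l\|^2=\mb v^\top\mb Y_l\mb Y_l^\top\mb v$ for the unit vector
$\mb v=\mb v_1\otimes\dots\otimes\mb v_a$, with $\mb v=1$ if $a=0$. The supremum
in \eqref{eq:quad} is thus at most
$\|\sum_l(\mb Y_l\mb Y_l^\top-\EE\mb Y_l\mb Y_l^\top)\|_F$. By independence, the
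second moment of this norm is at most
\[
 d_r\EE\|\bs\xi_1\|^4=d_r\big((\tr\mb\Sigma)^2+2\tr(\mb\Sigma^2)\big)\le3d_r,
\]
which proves the claim.

The $r$-th squared norm in \eqref{eq:cs} is the difference of the squared norms
in \eqref{eq:quad} for $a=a_{r-1}$ and $a=a_r$. For every choice of the
$\mb v_i$, the numbers $\tr(\mb Q_r\mb\Sigma)$ are non-negative and sum to at
most one. Using \eqref{eq:blocks}, we obtain
\[
 \EE\sup_{\mb v_1,\dots,\mb v_t}\sum_r\|\mb\Pi_r\Gam\X^\top\mb Q_r\|_F^2
 \le\max_rd_r+2\sum_r\sqrt{3d_r}\le6\kappa^2.
\]
By \eqref{eq:cs} and Jensen's inequality,
$W(\fr L_J)\le\kappa/25+\sqrt6\,\kappa/5\le\kappa$.
\end{proof}

The terms of higher order can be expressed through the linear ones.

\begin{lem}\label{lem:light}
For $I\subset[T]$, the set of products $\bigotimes_{i\in I}\A_i\in\fr A_I$ with
$\sum_{i\in I}\beta(\A_i)\le1/50$ is covered by at most $32^{M_I}$ subsets of
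$\fr A_I$, each of operator width at most $C\kappa$.
\end{lem}
\begin{proof}
We may assume $t=|I|\ge1$. Put $n_i=\lfloor50t\beta(\A_i)\rfloor+1$ and
$b_i=n_i/(50t)$. Then $\beta(\A_i)\le b_i$ and $\sum_in_i\le2t$. Hence
$\sum_ib_i\le1/25$, and at most $\binom{2t}{t}\le4^t$ tuples $(b_i)$ occur.
Lemma~\ref{lem:round} gives $\A_i=\mb z_i\mb v_i^\top+\mb E_i$ with
$\mb z_i\in\fr Z_i(b_i)$. Grouping the products according to
$(b_i,\mb z_i)_{i\in I}$ produces at most $4^t8^{M_I}\le32^{M_I}$ sets. Let
$\fr B$ be one of them, and expand its elements as
\[
 \bigotimes_{i\in I}\A_i=\sum_{S\subset I}\mb P_S,\qquad
 \mb P_S=\bigotimes_{i\in S}\mb E_i\otimes
 \bigotimes_{i\in I\setminus S}\mb z_i\mb v_i^\top.
\]
The matrices $\mb P_\emptyset$ have their range in a fixed line, so they form a
set of operator width at most one.

Let $1\le\ell\le t$. For a surjective coloring $\chi\colon I\to[\ell]$, the
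product $\bigotimes_{j=1}^\ell\mb L_{\chi^{-1}(j)}$ is the sum of the $\mb P_S$
over those $S$ that contain exactly one mode of each color. A given $S$ of size
$\ell$ has this property for $\ell!\,\ell^{t-\ell}$ colorings. Therefore
\[
 \sum_{|S|=\ell}\mb P_S=\frac{\ell^\ell}{\ell!}\cdot\frac1{\ell^t}
 \sum_{\chi\text{ surjective}}\ \bigotimes_{j=1}^\ell\mb L_{\chi^{-1}(j)}.
\]
By Lemmas~\ref{lem:product} and~\ref{lem:linear}, each set
$\bigotimes_j\fr L_{\chi^{-1}(j)}$ has operator width at most
$\ell^{3/2}4^{1-\ell}\kappa$. There are at most $\ell^t$ colorings, and
$\ell^\ell/\ell!\le e^\ell$. Subadditivity yields
\[
 W(\fr B)\le1+4\kappa\sum_{\ell\ge1}\ell^{3/2}(e/4)^\ell\le C\kappa.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:cover}
The set $\fr A$ is the union of at most $64^M$ sets, each of operator width at
most $C\kappa$.
\end{prop}
\begin{proof}
Given $\bigotimes_i\A_i\in\fr A$, cut $[T]$ from left to right into intervals
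$I_1,\dots,I_L$, closing an interval as soon as its defects add up to more than
$1/50$. For $l<L$ we then have
\begin{equation}\label{eq:decay}
 \Big\|\bigotimes_{i\in I_l}\A_i\Big\|
 =\prod_{i\in I_l}\sqrt{1-\beta(\A_i)}\le e^{-1/100}.
\end{equation}
Let $i_l$ be the last mode of $I_l$. The defects in $I_l\setminus\{i_l\}$ add up
to at most $1/50$. The product over $I_l$ therefore belongs to a set
$\fr B_l=\fr B_l'\otimes\fr A_{\{i_l\}}$, where $\fr B_l'$ is one of the sets that
Lemma~\ref{lem:light} provides for $I_l\setminus\{i_l\}$. We have
$\|\fr B_l\|\le1$, and $W(\fr B_l)\le C\kappa$ by Lemma~\ref{lem:product} and
\eqref{eq:range}. For $l<L$, delete from $\fr B_l$ all matrices whose norm
exceeds the bound in \eqref{eq:decay}. The given product still belongs to
$\fr B_1\otimes\dots\otimes\fr B_L$, and Lemma~\ref{lem:product} shows that
\[
 W(\fr B_1\otimes\dots\otimes\fr B_L)\le C\kappa\,L^{3/2}e^{-(L-2)/100}.
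\]
The factor depending on $L$ is bounded by an absolute constant. There are
$2^{T-1}$ partitions into intervals, and at most $32^M$ choices of the $\fr B_l'$
for each. Since $T\le M$, the claim follows.
\end{proof}

\subsection{Generalization Bound for Separable Operators}
The union over the parts in Proposition~\ref{prop:cover} would cost $\sqrt M$ in
(G3). The next lemma reduces this cost by refining the parts until their images
have small diameter. The argument is that of \cite[Thm.~2]{magen}, except that we
cover an ellipsoid where that proof covers a ball.

\begin{lem}\label{lem:entropy}
Let $\sig_1,\dots,\sig_N$ lie in the unit ball and let $x\ge1$. There is a subset
$\fr N$ of the unit ball of $\RR^N$ with $\ln|\fr N|\le\sqrt x$ such that every
vector
\[
 N^{-1/2}\big(h(\A\sig_n)\big)_{n=1}^N,\qquad
 \|\A\|_F\le1,\quad h\text{ $1$-Lipschitz},\quad h(\mb 0)=0,
\]
is within distance $C/\sqrt{\ln(ex)}$ of $\fr N$.
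\end{lem}
\begin{proof}
Let $0<\eps\le1$, $r=\lceil\eps^{-2}\rceil$ and $\X=\Sig/\sqrt N$. We make four
approximations, each of which moves the vector by at most $\eps$.

First, truncating the singular value decomposition gives
$\|\A-\mb U\B\|\le\eps$ with $\B\in\RR^{r\times p}$, $\|\B\|_F\le1$ and
$\|\mb U\|\le1$. Replace $h(\A\sig_n)$ by $h'(\B\sig_n)$, where
$h'(\mb y)=h(\mb U\mb y)$ is again $1$-Lipschitz and vanishes at the origin.

Second, by \eqref{eq:range} and (G2), the set of all $\B\X$ with
$\B\in\RR^{r\times p}$ and $\|\B\|_F\le1$ contains an $\eps$-net of size
at most $\exp(Cr/\eps^2)$. Replace $\B$ by a matrix $\B_0$ that represents a
nearest element of this net.

Third, the ellipsoid $\{\B_0\sig:\|\sig\|\le1\}$ has width
$\EE\|\B_0^\top\bs\gamma\|\le1$. By (G2) it contains an $\eps$-net of size at most
$\exp(C/\eps^2)$. Replace each $\B_0\sig_n$ by a nearest net point, with a fixed
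rule for ties.

Fourth, round the values of $h'$ on this last net toward zero to multiples of
$\eps$. They lie in $[-1,1]$, so each has at most $3/\eps$ possible rounded
values.

The resulting vectors lie in the unit ball, and the logarithm of their number is
at most
\[
 Cr/\eps^2+e^{C/\eps^2}\ln(3/\eps)\le e^{C_1/\eps^2}
\]
for an absolute constant $C_1$. If $\ln x\ge2C_1$, choose $\eps^2=2C_1/\ln x$.
Otherwise $\fr N=\{\mb 0\}$ suffices.
\end{proof}

We can now prove the upper bound. It places no restriction on the dimensions.

\begin{thm}\label{thm:upper}
Let $\Sig$ consist of $N$ independent samples from a distribution on the unit
ball of $\RR^p$, let $g$ be $\lambda$-Lipschitz, and let $0<\delta\le1/2$. With
probability at least $1-\delta$,
\[
 \sup_{\OP\in\fr C}\big|\EE[f_\OP]-\hat\EE_\Sig[f_\OP]\big|\le C\eta,
\]
where $\eta$ is given by \eqref{eq:eta} and $C$ is an absolute constant.
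\end{thm}
\begin{proof}
The function $h(\mb y)=(g(\sqrt m\,\mb y)-g(\mb 0))/(\lambda\sqrt m)$ is
$1$-Lipschitz, and $|h(\A\sig)|\le1$ for $\A\in\fr A$ and $\|\sig\|\le1$. Fix
$\Sig$ and put
\[
 \X=\Sig/\sqrt N,\qquad \mb u(\A)=N^{-1/2}\big(h(\A\sig_n)\big)_{n=1}^N,\qquad
 \fr U=\mb u(\fr A).
\]
Since $\|\mb u(\A)-\mb u(\A')\|\le\|(\A-\A')\X\|_F$, (G1) gives
$w(\mb u(\fr B))\le C\kappa$ for each part $\fr B$ in
Proposition~\ref{prop:cover}.

For $x\ge1$, take $\fr N$ and the radius $\rho=C/\sqrt{\ln(ex)}$ from
Lemma~\ref{lem:entropy}. Then $\fr U\subset\fr N+\fr R$, where
\[
 \fr R=\bigcup_{\fr B}\bigcup_{\mb y\in\fr N}
 \{\mb u(\A)-\mb y:\A\in\fr B,\ \|\mb u(\A)-\mb y\|\le\rho\}.
\]
This is a union of at most $64^Me^{\sqrt x}$ sets of width at most $C\kappa$, all
contained in the ball of radius $\rho$. Also $w(\fr N)\le\sqrt2\,x^{1/4}$ by
(G3). Choosing $x=M$ and applying (G3) to $\fr R$, we get
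\[
 w(\fr U)\le\sqrt2\,M^{1/4}+C\kappa+C\sqrt{M/\ln(eM)}\le C\sqrt K,
\]
because $M^{2/3}\le CM/\ln(eM)$. Choosing $x=N$ and using only
$w(\fr R)\le\rho\sqrt N$, we get
\begin{equation}\label{eq:sizefree}
 w(\fr U)\le\sqrt2\,N^{1/4}+C\sqrt{N/\ln(eN)}\le C\sqrt{N/\ln(eN)}.
\end{equation}

The last step is the standard one, also used in \cite{seibert}. Let
$\Phi(\Sig)=\sup_{\A\in\fr A}(\EE h(\A\sig)-\frac1N\sum_nh(\A\sig_n))$.
Symmetrization bounds $\EE\Phi$ by twice the Rademacher complexity, which is at
most $\sqrt{\pi/2}$ times the Gaussian complexity. Hence
\[
 \EE\Phi\le\sqrt{2\pi/N}\;\EE_\Sig\,w(\fr U)
 \le C\min\big\{\sqrt{K/N},\,1/\sqrt{\ln(eN)}\big\}.
\]
Changing one sample changes $\Phi$ by at most $2/N$. McDiarmid's inequality
\cite{mcdiarmid} thus gives $\Phi\le\EE\Phi+\sqrt{2\ln(2/\delta)/N}$ with
probability at least $1-\delta/2$. In addition, $\Phi\le2$ always holds. Apply
these bounds to $h$ and to $-h$, and multiply by $\lambda\sqrt m$.
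\end{proof}

Let $\mathcal E(\hat\OP)=\EE[f_{\hat\OP}]-\inf_{\OP\in\fr C}\EE[f_\OP]$ denote the
excess error of an operator $\hat\OP$.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:upper}, with probability at least
$1-\delta$ every minimizer $\hat\OP$ of $\hat\EE_\Sig[f_\OP]$ over $\fr C$
satisfies $\mathcal E(\hat\OP)\le C\eta$.
\end{cor}
\begin{proof}
Since $\hat\EE_\Sig[f_{\hat\OP}]\le\hat\EE_\Sig[f_\OP]$ for all $\OP\in\fr C$, we
have
\begin{equation}\label{eq:erm}
 \mathcal E(\hat\OP)\le2\sup_{\OP\in\fr C}
 \big|\EE[f_\OP]-\hat\EE_\Sig[f_\OP]\big|.
\end{equation}
Now apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{nte}
The estimate \eqref{eq:sizefree} uses only Lemma~\ref{lem:entropy}, so it holds
for the whole class considered there. Consequently $\exp(C\eps^{-2})$ samples
suffice in the setting of \cite[Thm.~2]{magen}, which matches the lower bound
\cite[Thm.~1]{magen} up to the constant in the exponent.
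\end{nte}

\section{Lower Bounds for Analysis Operator Learning}\label{sec:lower}
We construct signals whose responses can be given arbitrary labels by a suitable
choice of separable operator. A testing argument then turns this construction
into a lower bound for all algorithms.

\subsection{Separated Families}
\begin{defi}
An \emph{$(n,\eps)$-family} consists of signals $\mb x_1,\dots,\mb x_n$ in the
unit ball and operators $\A_\theta\in\fr A$, $\theta\in\{\pm1\}^n$, such that
\begin{equation}\label{eq:family}
 \|\theta_a\A_\theta\mb x_a+\theta'_{a'}\A_{\theta'}\mb x_{a'}\|\ge2\eps
 \qquad\text{for all }\theta,\theta',a,a'.
\end{equation}
\end{defi}

Fixing some coordinates of $\theta$ gives a family of any smaller size. Call the
factor $m_i^{-1/2}\mb 1\mb e_1^\top$, with $\mb 1$ the all-ones vector, the
\emph{constant factor} of mode $i$. It maps $\mb e_1$ to a unit vector. The
product of all constant factors and its negative, together with the signal
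$\mb e_1\otimes\dots\otimes\mb e_1$, form a $(1,1)$-family. Larger families are
built from the following standard codes. A proof is included in the appendix.

\begin{lem}\label{lem:code}
For every integer $q\ge2$ there is a set $\fr S_q\subset\{\pm1\}^q$ with
$|\fr S_q|\ge e^{q/16}$ and $|\langle\bs\sigma,\bs\sigma'\rangle|\le q/2$ for all
distinct $\bs\sigma,\bs\sigma'\in\fr S_q$.
\end{lem}

\begin{lem}\label{lem:family}
Suppose that all $m_i,p_i\ge2$ and that $p_1\ge\ln m_1$. Put
$n^*=M+m_1\ln m_1$. There are absolute constants $c_0,c\in(0,1)$ such that an
$(n,c/\sqrt{\ln(en)})$-family exists for every integer
$1\le n\le\max\{1,c_0n^*\}$.
\end{lem}
\begin{proof}
We may assume $2\le n\le c_0n^*$.

\emph{Many comparable modes:} Suppose that $M\ge21m_1\ln(em_1)$. Then
$T\ge21\ln(em_1)$ and $n^*\le2M$. Taking $c_0\le1/64$ ensures $n\le M/32$. Let
$d=2^t$ be the smallest power of two with $d\ge16\ln n$. Since
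$\ln n\le\ln m_1+\ln T\le2T$ and $T\ge21$,
\[
 d\le32\ln n\le64T\le2^{T/2}.
\]
Thus $t\le T/2$, and the first $T-t$ modes have $\sum_{i\le T-t}m_i\ge M/2$.

These modes encode $\theta$. The set $\prod_{i\le T-t}\fr S_{m_i}$ has at least
$e^{M/32}\ge2^n$ elements, so we can assign distinct tuples
$(\bs\sigma_i(\theta))_i$ to the labelings $\theta$. In mode $i\le T-t$ use the
factor $m_i^{-1/2}\bs\sigma_i(\theta)\mb e_1^\top$. The unit vectors
$\mb u_\theta=\bigotimes_{i\le T-t}m_i^{-1/2}\bs\sigma_i(\theta)$ satisfy
$|\langle\mb u_\theta,\mb u_{\theta'}\rangle|\le1/2$ for $\theta\ne\theta'$.

The last $t$ modes encode $a$. In each of them use the $m_i\times2$ matrix with
rows $m_i^{-1/2}(\cos(\pi j/m_i),\sin(\pi j/m_i))$, $j\in[m_i]$, padded with zero
columns. Before padding, its Gram matrix is $\mb I/2$. The product $\mb F$ of
these matrices therefore satisfies $\mb F^\top\mb F=\mb I/d$ on
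$(\RR^2)^{\otimes t}=\RR^d$. Choose distinct
$\mb y_1,\dots,\mb y_n\in d^{-1/2}\fr S_d$ and put
$\mb x_a=\mb e_1\otimes\dots\otimes\mb e_1\otimes\mb y_a$. The responses
$\A_\theta\mb x_a=\mb u_\theta\otimes\mb F\mb y_a$ have squared norm $1/d$. For
distinct pairs $(\theta,a)$, their inner products are at most $1/(2d)$ in absolute
value. Hence \eqref{eq:family} holds with $2\eps=d^{-1/2}$.

\emph{One dominant mode:} Suppose that $M<21k\ln(ek)$, where $k=m_1$. Here we
adapt the multi-column encoding of \cite{schliserman}. We have
$2\le n\le22c_0k\ln(ek)$, which forces $k\ge256$ if $c_0$ is small enough. Put
\[
 q=\min\{\max\{n,8\},\lfloor k/32\rfloor\},\qquad
 d=\lfloor\tfrac12\ln q\rfloor.
\]
Then $q\ge8$, $\frac14\ln q\le d\le2\ln(en)$, and $2d\le p_1$. Also $qd\ge n$.
This is clear if $q\ge n$, and otherwise $q=\lfloor k/32\rfloor$, so that
$qd\ge ck\ln(ek)\ge n$ for small $c_0$. It suffices to construct a
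$(qd,c/\sqrt d)$-family.

By a volume comparison, the unit ball of $\RR^d$ contains at least $e^{4d}\ge q$
points at mutual distance at least $e^{-4}$. Choose $q$ of them,
$\mb y_1,\dots,\mb y_q$. Let $\mb R$ be the $\lfloor k/2\rfloor\times d$ matrix
whose rows cycle through the standard basis. Then
$\|\mb R\mb y\|^2\ge k\|\mb y\|^2/(6d)$ for all $\mb y$. Since $q\le k/32$, there
is an injection $\bs\sigma\colon\{\pm1\}^q\to\fr S_{\lceil k/2\rceil}$. Write a
labeling as $\theta=(\theta^1,\dots,\theta^d)$ with $\theta^j\in\{\pm1\}^q$. In
the first mode, use the factors and signals
\[
 \frac1{\sqrt k}\begin{bmatrix}\mb R&\mb 0\\
 \mb 0&d^{-1/2}[\bs\sigma(\theta^1),\dots,\bs\sigma(\theta^d)]\end{bmatrix},
 \qquad
 \frac1{\sqrt2}\begin{bmatrix}\mb y_a\\ \mb e_j\end{bmatrix}
 \quad(a\in[q],\ j\in[d]),
\]
padded with zeros to signal dimension $p_1$. All rows have norm $k^{-1/2}$. In
the other modes, use the constant factors and the signal $\mb e_1$. Up to a fixed
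unit tensor factor, the response to the signal $(j,a)$ is
\[
 \frac1{\sqrt{2k}}
 \begin{bmatrix}\mb R\mb y_a\\ d^{-1/2}\bs\sigma(\theta^j)\end{bmatrix},
\]
and its label is $\theta^j_a$.

Consider the signed sum in \eqref{eq:family} for $(\theta,j,a)$ and
$(\vartheta,j',a')$. If $\theta^j\ne\vartheta^{j'}$, its lower block has squared
norm at least $1/(4d)$ by Lemma~\ref{lem:code}. The same holds if
$\theta^j=\vartheta^{j'}$ and the two labels agree. In the remaining case,
$\theta^j=\vartheta^{j'}$ and the labels differ, so $a\ne a'$. The upper block is
then $\pm\mb R(\mb y_a-\mb y_{a'})/\sqrt{2k}$, whose squared norm is at least
$e^{-8}/(12d)$.
\end{proof}

\subsection{Minimax Lower Bound}
\begin{thm}\label{thm:lower}
Suppose that all $m_i,p_i\ge2$ and that $p_1\ge\ln m_1$. Let $N\ge1$, $\lambda>0$
and $0<\delta\le1/20$, and let the penalty be zero. There is a non-negative
$\lambda$-Lipschitz function $g$ with the following properties, where $c>0$ is an
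absolute constant.
\begin{enumerate}
\item For every, possibly randomized, learning rule $\Sig\mapsto\hat\OP\in\fr C$,
there is a distribution on the unit ball under which
$\mathcal E(\hat\OP)\ge c\eta$ with probability greater than $\delta$.
\item There is a distribution on the unit ball under which
$\sup_{\OP\in\fr C}(\EE[f_\OP]-\hat\EE_\Sig[f_\OP])\ge c\eta$ with probability
greater than $\delta$.
\end{enumerate}
\end{thm}
\begin{proof}
We use Assouad's method \cite[Ch.~2]{tsybakov}. Take an $(n,\eps)$-family and let
$\fr Y$ be the set of all $\theta_a\A_\theta\mb x_a$. By \eqref{eq:family},
$\dist(\fr Y,-\fr Y)\ge2\eps$. Define $h(\mb y)$ by clipping
\[
 \tfrac12\big(\dist(\mb y,-\fr Y)-\dist(\mb y,\fr Y)\big)
\]
to $[-\eps,\eps]$. Then $h$ is odd and $1$-Lipschitz, and
$h(\A_\theta\mb x_a)=\eps\theta_a$. Put
$g(\bs\alpha)=\lambda\sqrt m\,(\eps+h(\bs\alpha/\sqrt m))$.

Let $0<\tau\le1/2$. Under $\PP_\theta$, draw $(a,b)\in[n]\times\{\pm1\}$ with
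probability $(1-\tau b\theta_a)/(2n)$ and output $\sig=b\mb x_a$. For
$\A\in\fr A$,
\[
 \EE h(\A\sig)=-\frac\tau n\sum_a\theta_ah(\A\mb x_a).
\]
The minimum is $-\tau\eps$, and it is attained at $\A_\theta$. Given a learning
rule, let $\hat\theta_a$ be the sign of $h(\hat\OP\mb x_a/\sqrt m)$, with the sign
of zero taken as $+1$. Let $Z$ be the fraction of indices with
$\hat\theta_a\ne\theta_a$. Then
\begin{equation}\label{eq:excess}
 \mathcal E(\hat\OP)\ge\lambda\sqrt m\,\tau\eps Z.
\end{equation}
If $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler
divergence between $\PP_\theta$ and $\PP_{\theta'}$ is at most
$\frac\tau n\ln\frac{1+\tau}{1-\tau}\le3\tau^2/n$. By the Bretagnolle--Huber
inequality \cite[Ch.~2]{tsybakov}, the two error probabilities of any test
between laws at divergence $D$ sum to at least $e^{-D}/2$. Averaging over the
coordinates and over a uniformly random $\theta$ gives
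\begin{equation}\label{eq:assouad}
 \EE Z\ge\tfrac14\exp(-3N\tau^2/n).
\end{equation}

\emph{Complexity term:} Take the family from Lemma~\ref{lem:family} with
$n=\min\{N,\max\{1,\lfloor c_0n^*\rfloor\}\}$, and let
$\tau=\frac12\sqrt{n/N}$. Then $\EE Z\ge e^{-3/4}/4>1/10$. As $Z\le1$, there is a
$\theta$ for which $Z\ge1/20$ has probability greater than $1/20$. On this event,
\eqref{eq:excess} gives
\[
 \mathcal E(\hat\OP)\ge c\lambda\sqrt m\,\sqrt{\frac{n}{N\ln(en)}}.
\]
If $n=N$, the last root equals $1/\sqrt{\ln(eN)}$. Otherwise
$c_0n^*/2\le n\le n^*\le M^2$. Moreover,
\[
 m_1\ln(eM)=m_1\ln m_1+m_1\ln(eM/m_1)\le n^*,
\]
so $K\le2n^*/\ln(eM)\le Cn/\ln(en)$. In both cases we obtain a constant multiple
of the first summand of $\eta$.

\emph{Confidence term:} Take the $(1,1)$-family and
$\tau=\min\{1/2,\sqrt{\ln(1/\delta)/(6N)}\}$. Now $Z\in\{0,1\}$. By
\eqref{eq:assouad}, there is a $\theta$ for which $Z=1$ has probability at least
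$\sqrt\delta/4>\delta$. On this event, \eqref{eq:excess} gives a constant multiple
of the second summand of $\eta$.

Choosing the construction that belongs to the larger summand proves the first
assertion. For the second, apply the first to an empirical minimizer and use
\eqref{eq:erm}. The absolute value in \eqref{eq:erm} can be dropped, because $h$
is odd and $\fr C=-\fr C$.
\end{proof}

\begin{nte}
Some condition on the signal dimension is necessary. For $T=1$ and fixed $p$,
covering all $1$-Lipschitz functions on the unit ball bounds the deviation by
$\lambda\sqrt m$ times a negative power of $N$ at fixed confidence. This is of
smaller order than $\eta$ when $N=m\to\infty$. We do not determine the optimal
rate for $p_1<\ln m_1$.
\end{nte}

\begin{nte}
Optimality refers to the worst case over Lipschitz functions $g$, which is the
hypothesis of \cite[Thm.~9]{seibert}. Particular measures can behave better. For
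example, if $g(\bs\alpha)=\sum_j\phi(\alpha_j)$ with a
$(\lambda/\sqrt m)$-Lipschitz function $\phi$, the scalar contraction inequality
\cite{ledoux} applied to each row gives the order $\lambda\sqrt{m/N}$ at fixed
confidence, with or without separability.
\end{nte}

\subsection{Comparison with the Earlier Separable Bound}\label{sec:counter}
The Gaussian comparison in the separable part of \cite[Thm.~9]{seibert}
identifies $\|\OP-\OP'\|_F^2$ with $\sum_i\|\OP^{(i)}-\OP'^{(i)}\|_F^2$. However,
if only the $i$-th factor changes, the first quantity is $m/m_i$ times the
second. The statement itself is affected. For $T=3$, $m_i=p_i=k$, $N\ge k^2$ and
$\delta=1/20$, Theorem~\ref{thm:lower} gives the order $\lambda k^2/\sqrt N$,
whereas \eqref{eq:old} is of order $\lambda k^{3/2}/\sqrt N$. The failure also
occurs when $g$ is the distance to a structured co-sparse model.

\begin{prop}
Let $T=3$ and $m_i=p_i=k$, with $k$ even and sufficiently large, and let
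$N=\lfloor k/64\rfloor$. There are a union of coordinate subspaces of $\RR^m$ and
a distribution on the unit sphere such that, if $g$ is the distance to this
union, then almost surely
\[
 \sup_{\OP\in\fr C}\big(\EE[f_\OP]-\hat\EE_\Sig[f_\OP]\big)
 \ge ck^{3/2}/\sqrt{\ln k}.
\]
For these parameters, $\lambda=1$ and fixed $\delta$, the separable bound
\eqref{eq:old} is $O(k)$.
\end{prop}
\begin{proof}
Replace the signs in $\fr S_q$ by $(1,0)$ and $(0,1)$ to obtain
$\fr S_q'\subset\{0,1\}^{2q}$. Each word has $q$ ones, at least $q/4$ of which lie
outside the support of any other given word. Let $n=\lfloor k/32\rfloor$ and
$d=\lceil16\ln n\rceil$, so that $2d\le k$ for large $k$. Choose distinct
$\mb b_H\in\fr S'_{k/2}$ for $H\subset[n]$, and distinct $\mb c_a\in\fr S'_d$ for
$a\in[n]$. Let $\PP$ be uniform on the signals
$\mb x_a=\mb e_1\otimes d^{-1/2}\mb c_a\otimes\mb e_1$, with $\mb c_a$ padded by
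zeros.

Define $\OP_H$ as follows. Its first factor has rows in
$\{\mb e_1^\top,\mb e_2^\top\}$ and first column $\mb b_H$. The rows of its second
factor cycle through $\mb e_1^\top,\dots,\mb e_{2d}^\top$, so each occurs at least
$k/(4d)$ times. All rows of its third factor equal $\mb e_1^\top$. The non-zero
entries of $\OP_H\mb x_a$ equal $d^{-1/2}$. The number of them outside the support
of $\OP_{H'}\mb x_{a'}$ is at least $(k/8)(k/4)k$ if $H\ne H'$, and at least
$(k/2)(k/16)k$ if $a\ne a'$. Both numbers equal $k^3/32$.

Take the union of the coordinate subspaces given by the supports of
$\OP_H\mb x_a$ over all pairs with $a\in H$. Then $g(\OP_H\mb x_a)$ is zero for
$a\in H$ and at least $\sqrt{k^3/(32d)}$ otherwise. If $H$ is the set of observed
indices, then $|H|\le n/2$. The training mean of $g(\OP_H\sig)$ is zero, while its
expectation is at least $\frac12\sqrt{k^3/(32d)}$.
\end{proof}

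\begin{nte}
We have not optimized the absolute constants. If explicit ones are preferred,
Lemma~\ref{lem:product} and \eqref{eq:range} give
$W(\fr A)\le\sqrt T\sum_i\sqrt{m_i}$. By (G1) and the last step in the proof of
Theorem~\ref{thm:upper}, the bound \eqref{eq:old} is valid with
$C_{\fr C}=\sqrt{mT}\sum_i\sqrt{m_i}$.
\end{nte}

\section{Conclusion}
We have shown that the worst-case generalization error of separable analysis
operator learning is at most a constant times \eqref{eq:eta}. When all
$m_i,p_i\ge2$ and $p_1\ge\ln m_1$, this is the exact order of both the uniform
deviation and the minimax excess error, and empirical minimization attains it.
The signal dimensions do not enter the rate. Separability replaces the total
number of filters by $\max_im_i+M/\ln(eM)$ as the effective number of parameters,
while the scale $\lambda\sqrt m$ of the cost is unchanged. This confirms the
qualitative conclusion of \cite{seibert} that separable operators can be learned
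from fewer samples, and it determines the size of the saving.

\appendix[Proof of Lemma~\ref{lem:code}]
Let $\fr S_q$ have maximum cardinality subject to the condition on inner
products. Every sign vector then has inner product greater than $q/2$ in absolute
value with some element of $\fr S_q$. By Hoeffding's inequality, one element
accounts for a fraction of at most $2e^{-q/8}$ of the sign vectors. Hence
$|\fr S_q|\ge e^{q/8}/2$. Since $q\ge2$ and there are two sign vectors with inner
product $0$ or $1$, we also have $|\fr S_q|\ge2$. The geometric mean of the two
bounds is $e^{q/16}$.\hfill$\square$

\end{document}
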